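# How Much Must a Lifelong Learner Remember? Tight Memory Bounds via the Task-Eluder Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong learner benefits from earlier tasks only through what it carries over from them. We ask how many bits this must be. We use the framework of Wang, Zhang and Vinayak, in which tasks share an input distribution and a representation from a class $\mathcal H$, and each task has its own head from a class $\mathcal F$. Their learner is few-shot on almost every task, but it keeps a buffer of raw examples. We show that no examples need to be kept. For learners that output predictors of the form $f\circ h$, the worst-case memory needed for transfer is

$$\Theta\Big(\log|\mathcal H|+\log|\mathcal F|\cdot\min\Big\{\Xi,\ \frac{\log|\mathcal H|}{\log\log|\mathcal F|}\Big\}\Big)$$

bits, where $\Xi$ is the task-eluder dimension. With less, exponentially many tasks can each cost as much as learning from scratch. For learners with unrestricted outputs, $\Xi$ plays no role, and there is a sharp threshold at $\log|\mathcal H|$ bits, the size of one representation.

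## 1 Introduction

When tasks share a representation, a learner that meets them one at a time should eventually pay only for each new prediction layer, or *head*. Wang et al. [2026] achieve this for general function classes. Their algorithm tests its current representation on a few examples from each task. If the test fails, it adds a large sample to a buffer and reruns multi-task empirical risk minimization (ERM). The task-eluder dimension $\Xi$ bounds the number of failures, and the buffer holds

$$\tilde O\big(\Xi^2\epsilon^{-2}(\log|\mathcal H|+\Xi\log|\mathcal F|)\big)$$

examples.

A learner that is told the true representation needs only $\log|\mathcal H|$ bits. *How much more memory does it take to find the representation than to hold it?* Known memory lower bounds for continual learning do not answer this question. They charge for staying accurate on past tasks, whereas here a finished task never returns.

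Our contributions are as follows.

1. We replace the buffer by a **sketch** made of one representation and one head per stored task (Section 3). It is rebuilt at every update from the current task's data alone, and its error does not grow.
2. We determine, up to constant factors, the memory needed by **proper** learners, which output predictors $f\circ h$ as in Wang et al. [2026] (Theorems 1 and 2). It is one representation plus one head per unit of task-eluder dimension, up to a saturation point.
3. We show that **improper** learners need only about one representation's worth of bits (Theorems 3 and 4). For every fixed $\gamma>0$, $(1+\gamma)\log|\mathcal H|+2\log|\mathcal F|$ bits give the few-shot rate, while $(1-\gamma)\log|\mathcal H|$ bits can force the from-scratch rate.

## 2 Preliminaries

**Notation.** We write $\log$ for the binary logarithm. Throughout, $|\mathcal H|\le2^n$ and $|\mathcal F|\le2^b$, where $n$ and $b$ are integers, $n$ exceeds an absolute constant, and $\log^2n\le b\le n$. Finite classes, such as networks with fixed-precision weights, are the natural setting for counting bits. Let $\mathcal G=\mathcal F\circ\mathcal H$, so that $|\mathcal G|\le2^{2n}$.

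### 2.1 Problem formulation

Each $g\in\mathcal G$ defines a distribution $P_g(x,y)=P_X(x)P_{Y|X}(y\mid x;g)$. The loss $\ell$ takes values in $[0,1]$ and is calibrated, meaning that $g$ minimizes the risk under $P_g$ among all predictors. We write $\mathcal E(g',g)\ge0$ for the excess risk of $g'$ under $P_g$.

**Assumption 1** (as in Wang et al. [2026]). Task $t\in[T]$ has distribution $P_{g_t^*}$, where $g_t^*=f_t^*\circ h^*$ for arbitrary fixed $h^*\in\mathcal H$ and $f_t^*\in\mathcal F$. The learner is told the Bayes risk $\kappa_t$.

**Assumption 2.** The learner knows the label mechanism $P_{Y|X}(\cdot\mid x;g)$. It does not know $P_X$.

On each task, the learner draws as many examples as it likes, outputs a predictor, and moves on for good. Every example counts, whether or not its label is used. The learner has *sample complexity* $m_{\rm tot}$ if, with probability at least $1-\delta$, all its outputs have excess risk at most $\epsilon$ and it draws at most $m_{\rm tot}$ examples in total.

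We take $\epsilon\in(0,1)$ and $\delta\le1/2$. We also assume $\log(T/\delta)\le n$, since otherwise learning each task separately already meets our upper bounds.

**Definition 1** (memory). A learner has *memory $S$* if all it passes from one task to the next is a string of $S$ bits. It may read the task index and a random tape. It may not read its earlier outputs. Computation within a task is unrestricted. The learner is *proper* if all its outputs lie in $\mathcal G$.

Storing $8n$ more bits removes the need to reread the tape (Appendix A.3).

### 2.2 Background: task-eluder dimension and distances between tasks

**Definition 2** [Wang et al., 2026]. The pair $(h,f_i)$ is *$\epsilon$-independent* of $(h,f_1),\dots,(h,f_{i-1})$ if there are $h',f_1',\dots,f_{i-1}'$ with

$$\sum_{l<i}\mathcal E(f_l'\circ h',f_l\circ h)\le\epsilon\qquad\text{and}\qquad\min_{f\in\mathcal F}\mathcal E(f\circ h',f_i\circ h)>\epsilon/2.$$

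The *task-eluder dimension* is the greatest length of a sequence $(h,f_1),(h,f_2),\dots$ in which every pair is $\epsilon$-independent of the earlier ones.

We let the integer $\Xi\ge1$ be a known upper bound on this dimension.

Let $d_x(g,g')$ be the total variation distance between the label distributions of $g$ and $g'$ at $x$, and let $d(g,g')=\mathbb E_{x\sim P_X}d_x(g,g')$. Both are pseudometrics. Let $\Delta_x(g',g)$ be the excess loss of $g'$ under $P_g$, conditional on $x$.

**Lemma 1.**

(a) For $g,g'\in\mathcal G$, we have $0\le\Delta_x(g',g)\le2d_x(g,g')$ almost surely. Hence $\mathcal E(g',g)\le2d(g,g')$.

(b) Draw $\lceil8n/\tau^2\rceil$ examples from task $t$. Let $\hat g$ maximize the conditional likelihood over $\mathcal G$, and let $\hat d$ be the sample average of $d_x$. With probability at least $1-\delta/(4T)$, we have $d(\hat g,g_t^*)\le\tau$, and $|\hat d-d|\le\tau$ on all of $\mathcal G^2$.

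**Remark.** Wang et al. [2026] do not require a known label mechanism. We use it only through Lemma 1. In their regression setting with an unknown noise law, one can instead take $d_x=|g(x)-g'(x)|$ and let $\hat g$ be the least-squares fit. Bernstein's inequality then gives part (b) with a larger constant.

## 3 Algorithm and sketch for replay-free lifelong learning

### 3.1 Algorithm

The algorithm has a capacity $K\le n$. Set

$$\rho=\frac{\epsilon}{64K},\qquad\tau=\frac{\rho}{168n},\qquad M=\Big\lceil\frac{8n}{\tau^2}\Big\rceil=O\Big(\frac{K^2n^3}{\epsilon^2}\Big).$$

A *sketch* of tasks $t_1,\dots,t_i$, where $i\le K$, consists of a representation $\bar h$, heads $f_1,\dots,f_i$, and radii $r_1,\dots,r_i$ from the grid $\{14\tau,28\tau,\dots,84n\tau\}$. The grid has $6n$ points, so a sketch fits in $n+2Kb$ bits. We write $\bar g_l=f_l\circ\bar h$. In an empty sketch, $\bar h$ is arbitrary.

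> **Algorithm 1.** Start with an empty sketch. On task $t$:
>
> 1. Form a set $\mathcal C_t$ of candidate predictors, by one of the rules in Section 3.3.
> 2. Draw $\lceil8\epsilon^{-2}\ln(8T|\mathcal C_t|/\delta)\rceil$ fresh examples. If some candidate has empirical risk at most $\kappa_t+3\epsilon/4$, output it.
> 3. Otherwise, draw $M$ examples, compute $\hat g$ and $\hat d$, and output $\hat g$. If the sketch holds fewer than $K$ tasks, insert task $t$. If it is full, empty it.

Step 2 is the few-shot property test of Wang et al. [2026].

### 3.2 The sketch

Since the tasks share a marginal, old heads can label new inputs, and a new representation can be fitted to those labels. This is the idea of Learning without Forgetting [Li and Hoiem, 2017].

The difficulty is drift. If the old predictors have error $e$, then even $h^*$ is only guaranteed to fit them to within $e$, so the refitted predictors may have error $2e$. After $K$ updates, this bound is exponential in $K$.

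We avoid drift by rounding each task to a nearby *anchor* in $\mathcal G$. Storing an anchor would cost $n+b$ bits. Instead, we arrange that it can be recovered exactly from a head and a radius. Use the tape to put $\mathcal G$ in uniformly random order.

**Definition 3.** Under a pseudometric $e$, the predictor $g$ *points to* $c\in\mathcal G$ at radius $r$ with margin $\omega\ge0$ if $e(g,c)\le r-\omega$ and $e(g,c')>r+\omega$ for every $c'$ that precedes $c$.

> **Inserting a task into a sketch of $i$ tasks.** All distances are measured by $\hat d$.
>
> 1. *Decode.* For $l\le i$, let $c_l$ be the first element of $\mathcal G$ within $r_l$ of $\bar g_l$.
> 2. *Round.* Find a grid radius $r_{i+1}$ at which $\hat g$ points to some $c_{i+1}$ with margin $5\tau$.
> 3. *Refit.* Find new $\bar h,f_1,\dots,f_{i+1}$ such that each $f_l\circ\bar h$ points to $c_l$ at radius $r_l$ with margin $2\tau$.
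>
> If a search fails, choose arbitrarily.

**Proposition 1.** With probability at least $1-\delta/2$, the conclusion of Lemma 1(b) holds at every execution of step 3 of Algorithm 1, and at all times every task in the sketch satisfies

$$d(\bar g_l,g_{t_l}^*)\le\rho.\tag{1}$$

### 3.3 A closer look at Algorithm 1: three candidate rules

**Rule A (one representation).** Take $\mathcal C_t=\mathcal F\circ\bar h$. The task-eluder dimension bounds the number of insertions.

**Rule B (a random ensemble).** Let $Q=b^{1/4}$ and $J=\lceil8Q\ln n\rceil$. For an empty sketch, set $V_0=\mathcal H$. Just after the $i$-th insertion, use that insertion's $\hat d$ to define

$$V_i=\Big\{h:\ \max_{l\le i}\min_f\hat d(f\circ h,\bar g_l)\le\epsilon/4-(4i-2)\rho\Big\}.$$

At the start, and whenever the sketch changes, draw $h_1,\dots,h_J$ independently and uniformly from $V_i$ (or from $\mathcal H$ if $V_i$ is empty). Store them in place of the previous ensemble, and take $\mathcal C_t=\mathcal F\circ\{h_1,\dots,h_J\}$. A task on which the whole ensemble fails typically shrinks $V_i$ by a factor of $Q$.

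**Rule C (improper).** Let $\eta=\epsilon/2$ and $m=\lceil16(b+n/K)/\epsilon^2\rceil$. For inputs $\mathbf x=(x_1,\dots,x_m)$, define

$$D_{\mathbf x}(h,g)=\min_f\sum_{s=1}^md_{x_s}(f\circ h,g),\qquad\bar W_{\mathbf x}(h)=\exp\Big(-2\eta\sum_{l\le i}D_{\mathbf x}(h,\bar g_l)\Big).$$

Given labels as well, define distributions on $\mathcal F\times\mathcal H$ by

$$\pi_s(f,h)\ \propto\ \bar W_{\mathbf x}(h)\exp\Big(-\eta\sum_{s'<s}\ell\big(f(h(x_{s'})),y_{s'}\big)\Big).$$

To build a candidate $\psi$, draw $m$ examples from the current task, a uniform index $s\in[m]$, and a uniform seed in $[0,1]$. To evaluate $\psi(x)$, replace $x_s$ by $x$, use the seed to sample $(f,h)$ from the resulting $\pi_s$, and return $f(h(x))$. Let $\mathcal C_t$ consist of $\lceil\log(4T/\delta)\rceil$ independent candidates.

Rule C does not need any representation that is accurate under $P_X$. It needs accuracy only on the $m$ inputs at hand, one of which is the test point.

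## 4 Theoretical guarantees

### 4.1 Warm-up: two benchmarks

Running ERM separately on each task needs no memory and $O(Tn/\epsilon^2)$ examples. An oracle that is handed $h^*$ stores $n$ bits and uses $O\big(T(b+\log(T/\delta))/\epsilon^2\big)$ examples. We seek the memory at which the second rate becomes attainable without being handed $h^*$.

### 4.2 Main results

Define

$$K_*=\min\{\Xi,\ n/\log b\},\qquad S_*=n+bK_*.$$

**Theorem 1** (proper upper bound). There is a proper learner with memory $O(S_*)$ and sample complexity

$$O\Big(\frac T{\epsilon^2}\Big(b+\log\frac T\delta\Big)+\frac{K_*^3n^3}{\epsilon^2}\log\frac1\delta\Big).$$

When $\Xi\le n/\log b$, its memory is at most $n+2\Xi b$.

**Theorem 2** (proper lower bound). Let $\epsilon<1/4$. For all $n,b,\Xi$ as above, there are classes $\mathcal H,\mathcal F$ for noiseless binary classification and a family of marginals such that:

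- the task-eluder dimension is at most $\Xi$ under every marginal in the family;
- for every $T\le2^{b/200}$, every proper learner with memory at most $2^{-15}S_*$ has worst-case sample complexity at least $nT/16$.

Thus, for constant $\epsilon,\delta$ and $n^6\le T\le2^{b/200}$, a constant factor in memory around $S_*$ separates $O(b)$ examples per task from $\Omega(n)$. The lower bound allows the learner to store anything, including examples. The upper bound is smaller than the buffer bound of Wang et al. [2026] by a factor of order at least $\Xi^2/\epsilon^2$, times the bit length of an example.

**Theorem 3** (improper upper bound). For every $\gamma\in(0,1]$, there is a learner with memory at most $(1+\gamma)n+2b$ and sample complexity

$$O\Big(\frac{Tb}{\gamma\epsilon^2}\log\frac T\delta+\frac{n^6}{\epsilon^2}\Big).$$

**Theorem 4** (improper lower bound). Let $\epsilon<1/4$. There is a noiseless classification problem with $|\mathcal H|=2^n$, $|\mathcal F|=1$ and task-eluder dimension $1$ on which, for every $T$, every learner with memory $S$ has sample complexity at least $(n-S-3)T/2$.

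When $b=o(n)$, the improper threshold is therefore $n$, with leading constant one. Requiring proper outputs can multiply it by $\Theta(b/\log b)$, and by no more. Theorems 1 and 3 are proved in Appendix B, and Theorems 2 and 4 in Appendix C.

## 5 Examples

The lower bounds come from two examples. Both have noiseless labels in $\mathbb F_2$ and use the 0–1 loss.

**Parities.** Let $P_X$ be uniform on $\mathbb F_2^n$, let $\mathcal H$ be the parity functions, and let $\mathcal F$ contain only the identity. Whatever part of $h^*$ the learner does not store must be relearned on every task.

**Keys with passwords.** Here a representation is a pair $(u,w)$. Each task reveals one linear equation in the *key* $u$. The unknown marginal assigns a *password* to each key, and a representation is useless unless $w$ is the password of $u$.

Let $k$ be an integer with

$$200n/b<k\le n/(8\log b).\tag{2}$$

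Set $j=\lfloor n/(2k)\rfloor$, $q=2^j$, $p=\lfloor n/2\rfloor$ and $\beta=2^{-b/100}$. Then

$$k>200,\qquad n/4\le kj\le n/2,\qquad j<b/400,\qquad b^4/2\le q\le1/\beta.$$

Let $U=\mathbb F_q^k$. Choose linear forms $C_a:U\to\mathbb F_q$, indexed by $a\in\mathbb F_2^b$, such that

$$\Pr_a[C_a(u)=0]\le1/q+\beta^{10}\quad\text{for every }u\ne0.\tag{3}$$

Such forms exist. By Hoeffding's inequality, independent random forms violate (3) with probability at most $2^{n/2}\exp(-2\cdot2^{0.8b})<1$.

Identify the set $U$ with the field of order $2^{kj}$, and let $\phi(u)\in\mathbb F_2^{bkj}$ list the binary coordinates of $(1,u,\dots,u^{b-1})$. By the Vandermonde determinant, any $b$ distinct keys have linearly independent images.

Each matrix $\Omega\in\mathbb F_2^{p\times bkj}$ defines a marginal on inputs $x=(\xi,\chi,\zeta)$. The vectors $\xi\in\mathbb F_2^p$ and $\zeta\in\mathbb F_2^{b+j}$ are independent and uniform, and $\chi=\Omega^\top\xi$. For $u\in U$, $w\in\mathbb F_2^p$ and $a\in\mathbb F_2^b$, define

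$$h_{u,w}(x)=\big(u,\ \zeta,\ \langle\xi,w\rangle+\langle\chi,\phi(u)\rangle\big),\qquad f_a(u,\zeta,o)=o+\langle\zeta,(a,C_a(u))\rangle,$$

where $C_a(u)$ is written as $j$ bits. These classes do not depend on $\Omega$, and they satisfy $|\mathcal H|\le2^n$ and $|\mathcal F|=2^b$. Under the marginal given by $\Omega$,

$$f_a\circ h_{u,w}(x)=\langle\xi,\ w+\Omega\phi(u)\rangle+\langle\zeta,(a,C_a(u))\rangle.\tag{4}$$

The password of $u$ is $\Omega\phi(u)$.

**Proposition 2.** Let $\epsilon<1/4$.

(a) For every $\Omega$, the task-eluder dimension is at most $k+1$.

(b) Draw $\Omega,u^*,a_1,a_2,\dots$ independently and uniformly. Set $h^*=h_{u^*,\Omega\phi(u^*)}$ and $f_t^*=f_{a_t}$. For each $t\le2^{b/200}$, a proper learner with memory $S\le kb/3200$ solves task $t$ from at most $n/8$ of its examples with probability at most $1/8$.

The learner cannot remember enough passwords to cover the possible values of the next equation. It also cannot remember enough equations to predict that value.

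## 6 Related work

Lifelong representation learning was analyzed for particular classes by Balcan et al. [2015] and Cao et al. [2022], who also bound the number of features kept. Our closest predecessor is Wang et al. [2026], from whom we take the model, the property test, and the independence argument behind Rule A. We know of no earlier memory lower bound in their framework.

Knoblauch et al. [2020] and Chen et al. [2022] study the memory needed to stay accurate on all past tasks. The latter also separate proper from improper multi-pass learners. Their lower bounds use task-dependent marginals and hold with unlimited samples. In our setting, unlimited samples make memory unnecessary, so a lower bound must trade one against the other. Peng et al. [2026] give recovery guarantees for distillation-type regularizers, which are informative for the most recent tasks. Proposition 1 is uniform over the stored tasks.

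Several of our tools are borrowed.

- Assigning a point to the first nearby center in a random order is due to Calinescu et al. [2005], and the count of records appears in Cohen [1997]. Shared randomness is used to make estimates repeatable by Impagliazzo et al. [2022].
- Rule B is a randomized form of halving [Littlestone, 1988].
- Rule C combines exponential weights, applied to lifelong learning by Alquier et al. [2017], with an input-dependent prior in the spirit of Catoni [2007].
- Lemma 3 below is a version of the time–space lower bounds of Raz [2017], Garg et al. [2018] and Beame et al. [2018]. Its proof follows their truncation and progress method, and we include it to obtain the exact form we need.

What is new is the sketch, its use in the three rules, and the password reduction.

## 7 Discussion and future work

**The role of the marginal.** The gap between proper and improper learning relies on $P_X$ being unknown. In noiseless classification with known $P_X$, an improper output can be replaced by the nearest member of $\mathcal G$, which at most doubles its error. Theorem 3 then applies to proper learners too.

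**Limitations.** Our algorithms are not computationally efficient. Their one-time sample cost does not depend on $T$, but it can be polynomially larger than that of Wang et al. [2026]. The bounds are tight in the worst case over classes with given $n,b,\Xi$, and particular classes may need less. Theorem 2 covers horizons up to $2^{b/200}$ only.

**The critical window.** Taking $\gamma=\sqrt{b/n}$ in Theorem 3 gives about $\sqrt{nb}$ examples per task with $n+O(\sqrt{nb})$ bits. We do not know whether this second-order trade-off is optimal.

## Appendix A. Supplementary material for Sections 2 and 3

### A.1 Proof of Lemma 1

(a) If $\Delta_x(g',g)<0$ on a set of positive measure, then using $g'$ on that set and $g$ elsewhere would contradict calibration. So $\Delta_x(g',g)$ and $\Delta_x(g,g')$ are both nonnegative almost surely. Their sum is the integral of $\ell(g'(x),y)-\ell(g(x),y)\in[-1,1]$ against the difference of the two label distributions. It is therefore at most $2d_x(g,g')$.

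(b) The Hellinger affinity of the label distributions of $g$ and $g_t^*$ at $x$ is at most $\sqrt{1-d_x^2}$. Its mean is therefore at most $1-d(g,g_t^*)^2/2$. Apply Markov's inequality to the square root of the likelihood ratio. A fixed $g$ with $d(g,g_t^*)>\tau$ then has likelihood at least that of $g_t^*$ with probability at most $e^{-4n}$.

Applying Hoeffding's inequality to each pair for $\hat d$, the total failure probability is at most

$$2^{2n}e^{-4n}+2^{4n+1}e^{-16n}\le2^{-n}/4\le\delta/(4T).\qquad\blacksquare$$

### A.2 Proof of Proposition 1

**Good radii exist.** Fix $g\in\mathcal G$ and rank $\mathcal G$ by increasing $d(g,\cdot)$, breaking ties in a fixed way. Call an element a *record* if it ranks ahead of everything before it in the random order. Position $i$ is a record with probability $1/i$, independently over positions. Hence

$$\mathbb E\,2^{\#\text{records}}=\prod_{i\le|\mathcal G|}(1+1/i)=|\mathcal G|+1.$$

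So there are at least $6n$ records with probability at most $2^{1-4n}$. By a union bound, with probability at least $1-\delta/4$, every $g$ has fewer than $6n$ records.

The $6n$ intervals $(r-7\tau,r+7\tau]$, with $r$ in the grid, are disjoint. For each $g$, one of them contains the distance of no record. For that $r$, the first $c$ with $d(g,c)\le r+7\tau$ is a record, so $d(g,c)\le r-7\tau$. Thus under $d$, every $g$ points to some element at some grid radius with margin $7\tau$.

**The invariant.** Assume also that the conclusion of Lemma 1(b) holds each time it is invoked. This fails with probability at most $\delta/4$. Observe that changing all distances from a predictor by at most $\omega'$ lowers its margin by at most $\omega'$.

We show by induction that each stored task has a fixed anchor $c_l$ such that, under $d$ and at radius $r_l$:

- $g_{t_l}^*$ points to $c_l$ with margin $3\tau$;
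- $\bar g_l$ points to $c_l$ with margin $\tau$.

Consider an insertion on task $t$.

*Decode.* Under $\hat d$, the predictor $\bar g_l$ points to $c_l$ with margin $0$. So $c_l$ is recovered exactly.

*Round.* We have $|\hat d(\hat g,c)-d(g_t^*,c)|\le2\tau$ for all $c$. A radius with margin $7\tau$ for $g_t^*$ therefore has margin $5\tau$ for $\hat g$, and the search succeeds. Conversely, whichever radius and anchor are chosen, $g_t^*$ points to that anchor with margin $3\tau$ under $d$.

*Refit.* Under $\hat d$, every true predictor $g_{t_l}^*$ has margin $2\tau$. So $h^*$ with the true heads is a solution, and the search succeeds. Any solution has margin $\tau$ under $d$.

This proves the invariant. It gives $d(\bar g_l,g_{t_l}^*)\le2r_l\le168n\tau=\rho$. $\blacksquare$

### A.3 Removing the tape

The ordering is the only randomness reused across tasks. Following Newman [1991], draw a list of $2^{8n}$ independent orderings. Fix a ranking. By a Chernoff bound, the fraction of the list with at least $6n$ records exceeds $2^{2-4n}$ with probability at most $\exp(-2^{4n}/2)$.

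There are at most $\exp(2n2^{2n})$ rankings, so some fixed list works for all of them. The learner stores a uniform index into that list. The union bound over $g$ now gives failure probability $2^{2-2n}\le\delta/4$, as required.

## Appendix B. Supplementary material for Section 4

**Clean event.** We require the conclusions of Proposition 1. We also require that every test in step 2 estimates the risks of all candidates to within $\epsilon/4$. By Hoeffding's inequality, all of this holds with probability at least $1-3\delta/4$.

On this event, every output has excess risk at most $\epsilon$. Moreover, a test fails only if every candidate has excess risk greater than $\epsilon/2$. It remains to count failed tests, each of which costs $M$ examples.

### B.1 Proof of Theorem 1

**Case $\Xi\le n/\log b$.** Use Rule A with $K=\Xi$. Suppose the test fails on task $t$ while the sketch holds $t_1,\dots,t_i$. By (1) and Lemma 1(a),

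$$\sum_{l\le i}\mathcal E(f_l\circ\bar h,g_{t_l}^*)\le2K\rho\le\epsilon.$$

Meanwhile, every head on $\bar h$ has excess risk above $\epsilon/2$ on task $t$. So $(h^*,f_t^*)$ is $\epsilon$-independent of the stored tasks. Hence at most $\Xi$ tests fail, at a total cost of $O(\Xi^3n^3/\epsilon^2)$. The memory is at most $n+2\Xi b$.

**Case $\Xi>n/\log b$.** Use Rule B with $K=\lfloor4n/\log b\rfloor+1$, so that $Q^K>2^n$. Since $\log n\le\sqrt b$, we have $J=O(b^{3/4})$. The memory is at most $(J+1)n+2Kb=O(nb/\log b)$. Also $\log|\mathcal C_t|=O(b)$, so the tests cost what the theorem allows.

Let $D_t(h)=\min_fd(f\circ h,g_t^*)$ and $A_t=\{h:D_t(h)\le\epsilon/4\}$. On the clean event, the estimates defining $V_i$ are within $\rho+\tau\le2\rho$ of $D_{t_l}$. Therefore

$$h\in V_{i+1}\ \Longrightarrow\ \max_{l\le i+1}D_{t_l}(h)\le\epsilon/4-4i\rho\ \Longrightarrow\ h\in V_i\cap A_{t_{i+1}}.\tag{5}$$

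Also $h^*\in V_i$ for all $i\le K$, because $D_t(h^*)=0$ and $4K\rho\le\epsilon/4$.

Split time into *runs*, each ending when the sketch is emptied or the tasks are exhausted. Call a run *unlucky* if, for some $i<K$ and some task $t$ among the $n^6$ tasks counted from the start of the run, the ensemble drawn from $V_i$ misses $A_t$ although $|V_i\cap A_t|>|V_i|/Q$. The sets $A_t$ are fixed in advance. So, conditionally on the past, a run is unlucky with probability at most $Kn^6e^{-J/Q}\le1/2$.

Consider a lucky run on the clean event. If the test fails on task $t$, then the ensemble misses $A_t$, by Lemma 1(a). Hence, by (5), each insertion during the run's first $n^6$ tasks gives $|V_{i+1}|\le|V_i|/Q$. After $K$ such insertions we would have $|V_K|<1$, contradicting $h^*\in V_K$. So every lucky run, except possibly the last, contains at least $n^6$ tasks.

By a binomial tail bound, there are $O(T/n^6+\log(1/\delta))$ runs, except with additional probability $\delta/4$. The failed tests of one run cost at most $(K+1)M=O(K^3n^3/\epsilon^2)$. Since $K\le n$, their total cost is

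$$O\big(T/\epsilon^2+K^3n^3\epsilon^{-2}\log(1/\delta)\big).\qquad\blacksquare$$

### B.2 Proof of Theorem 3

Use Rule C with $K=\lceil\gamma n/(2b)\rceil$. The memory is at most $n+2Kb\le(1+\gamma)n+2b$. Steps 1 and 2 cost $O(b\gamma^{-1}\epsilon^{-2}\log(T/\delta))$ examples per task.

Define $W_{\mathbf x}$ like $\bar W_{\mathbf x}$, but with the true predictors $g_{t_l}^*$ in place of $\bar g_l$. Set

$$\Phi(t_1,\dots,t_i)=\mathbb E_{\mathbf x\sim P_X^m}\ln\sum_hW_{\mathbf x}(h).$$

Since $W_{\mathbf x}\le1$ and $W_{\mathbf x}(h^*)=1$, we have $0\le\Phi\le n$. For the current task $t$, let

$$\Gamma=\Phi(t_1,\dots,t_i)-\Phi(t_1,\dots,t_i,t).$$

**Lemma 2.** Condition on the past, and suppose the sketch satisfies (1). Then a candidate $\psi$ satisfies

$$\mathbb E\,\mathcal E(\psi,g_t^*)\le\frac{b+\Gamma}{\eta m}+4K\rho+\frac\eta8.$$

*Proof.* Write $\ell_s(g)=\ell(g(x_s),y_s)$ and $Z_{f,h}=\sum_s[\ell_s(f\circ h)-\ell_s(g_t^*)]$. Hoeffding's lemma gives

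$$\mathbb E_{\pi_s}\ell_s\le-\eta^{-1}\ln\mathbb E_{\pi_s}e^{-\eta\ell_s}+\eta/8.$$

Summing over $s$ and telescoping, we obtain for every sample

$$\sum_s\big[\mathbb E_{\pi_s}\ell_s-\ell_s(g_t^*)\big]\le-\frac1\eta\ln\frac{\sum_{f,h}\bar W_{\mathbf x}(h)e^{-\eta Z_{f,h}}}{|\mathcal F|\sum_h\bar W_{\mathbf x}(h)}+\frac{\eta m}8.\tag{6}$$

A test example has the same law as $(x_s,y_s)$, and $\pi_s$ does not use $y_s$. So the left side of (6) has expectation $m\,\mathbb E\,\mathcal E(\psi,g_t^*)$.

The right side is concave and increasing in the vector $(Z_{f,h})$. By Lemma 1(a),

$$\mathbb E[Z_{f,h}\mid\mathbf x]\le2\sum_sd_{x_s}(f\circ h,g_t^*).$$

Apply Jensen's inequality, and keep only the best $f$ for each $h$. Given $\mathbf x$, the expectation of the right side of (6) is then at most

$$\frac b\eta-\frac1\eta\ln\frac{\sum_h\bar W_{\mathbf x}(h)e^{-2\eta D_{\mathbf x}(h,g_t^*)}}{\sum_h\bar W_{\mathbf x}(h)}+\frac{\eta m}8.$$

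By the triangle inequality, for all $h$,

$$|\ln\bar W_{\mathbf x}(h)-\ln W_{\mathbf x}(h)|\le2\eta\sum_{l,s}d_{x_s}(\bar g_l,g_{t_l}^*).$$

This bound does not depend on $h$, and its mean is at most $2\eta Km\rho$. Replacing $\bar W$ by $W$ in both numerator and denominator therefore costs at most $4Km\rho$ in expectation. After the replacement, the logarithm has mean $-\Gamma$. Dividing by $m$ proves the lemma. $\blacksquare$

If $\Gamma\le n/K$, the bound in Lemma 2 is at most $\epsilon/8+\epsilon/16+\epsilon/16=\epsilon/4$. Excess risk is nonnegative, so by Markov's inequality each candidate has excess risk at most $\epsilon/2$ with probability at least $1/2$. All candidates miss this target with probability at most $\delta/(4T)$.

Thus, on the clean event and outside a further event of probability $\delta/4$, every failed test has $\Gamma>n/K$. Each insertion lowers $\Phi$ by $\Gamma$, so fewer than $K$ tests fail. Together they cost at most $KM=O(n^6/\epsilon^2)$. $\blacksquare$

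## Appendix C. Supplementary material for Section 5

### C.1 Key lemma: the next equation is unpredictable

We use the parameters of Section 5. For a distribution $\nu$ on $U$, let $\nu_a$ be the law of $C_a(u)$ when $u\sim\nu$. We first show that

$$\max_u\nu(u)\le\frac{2^{n/8}}{\beta^2|U|}\quad\Longrightarrow\quad\Pr_a\Big[\max_z\nu_a(z)>\frac{1+\beta}q\Big]\le2\beta^6.\tag{7}$$

Since $|U|\ge2^{n/4}$ and $n\ge b$, the hypothesis gives $\max\nu\le\beta^{10}$. For independent $u,u'\sim\nu$, property (3) then gives

$$\mathbb E_a\sum_z\big(\nu_a(z)-1/q\big)^2=\Pr[C_a(u)=C_a(u')]-1/q\le2\beta^{10}.$$

Since $(\beta/q)^2\ge\beta^4$, Markov's inequality proves (7).

**Lemma 3.** Let $u,a_1,a_2,\dots$ be independent and uniform. Let $v_0$ be fixed, and let $v_t\in\{0,1\}^S$ be generated from $(t,v_{t-1},a_t,C_{a_t}(u))$ using fresh randomness. Suppose $S\le kb/3200$ and $t\le\beta^{-1/2}$. Then for any lists $Y(v,a)\subseteq\mathbb F_q$ of size at most $b$,

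$$\Pr\big[C_{a_{t+1}}(u)\in Y(v_t,a_{t+1})\big]\le3\sqrt\beta+2b/q.$$

*Proof.* Define a *null chain* by feeding the same update rule independent uniform values $z_t\in\mathbb F_q$ in place of $C_{a_t}(u)$. Let $\mu_t$ be its law at time $t$, and let $\mathbb E_0$ denote expectation under it. The real chain visits only states with $\mu_t(v)>0$.

**Truncation.** Let $\Lambda=2^{n/16}$. Define inductively

$$\tilde\theta_{t,v}(u)=\Pr[v_t=v,\text{ not stopped before time }t\mid u]\,/\,\mu_t(v),$$

and *stop* the real chain at time $t$ if $\tilde\theta_{t,v_t}(u)>\Lambda$. Put $\theta=\tilde\theta\,\mathbf 1\{\tilde\theta\le\Lambda\}$. Then $\tilde\theta_{0,v_0}=1$, and

$$\tilde\theta_{t,v}(u)=\mathbb E_0\big[\theta_{t-1,v_{t-1}}(u)\,q\,\mathbf 1\{C_{a_t}(u)=z_t\}\ \big|\ v_t=v\big]\le q\Lambda.\tag{8}$$

Fix $(t,v)$ and let $E=\{u:\tilde\theta_{t,v}(u)>\Lambda\}$. The probability of stopping at $(t,v)$ is at most $\mu_t(v)\,q\Lambda\,|E|/|U|$. Call $v$ *light* if $|E|/|U|\le\beta^2/\Lambda$, and *heavy* otherwise. The light states at time $t$ contribute at most $q\beta^2\le\beta$ in total.

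**Heavy states are rare.** Fix a heavy $(t,v)$ with its set $E$. Let $\lambda=b/(100j)$, so that $4\le\lambda\le b$ and $q^\lambda=1/\beta$. Along the null chain, let $Z_i$ and $Z_i'$ be the averages over $E$ of $\tilde\theta_{i,v_i}$ and $\theta_{i,v_i}$, respectively. Then $Z_0=1$ and $Z_i'\le Z_i$.

When $Z_i'>0$, let $\nu$ be the distribution proportional to $\theta_{i,v_i}\mathbf 1_E$. By (8) and Jensen's inequality,

$$\mathbb E_0Z_{i+1}^\lambda\le\mathbb E_0\big[\big(Z_i'\,q\,\nu_{a_{i+1}}(z_{i+1})\big)^\lambda\big],$$

where the integrand is zero if $Z_i'=0$.

If $Z_i'<1$, the integrand is at most $q^\lambda=1/\beta$. If $Z_i'\ge1$, then $\max\nu\le\Lambda/|E|\le\Lambda^2/(\beta^2|U|)$, so (7) applies. Combining the two cases,

$$\mathbb E_0Z_{i+1}^\lambda\le\big((1+\beta)^\lambda+2\beta^5\big)\,\mathbb E_0Z_i^\lambda+1/\beta.$$

Since $t\le\beta^{-1/2}$, $\lambda\le b$, and $b$ is large, iterating gives

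$$\mathbb E_0Z_t^\lambda\le2(1+t/\beta)\le\beta^{-2}.$$

When $v_t=v$, we have $Z_t>\Lambda$. Hence $\mu_t(v)\le\beta^{-2}\Lambda^{-\lambda}$.

Now $\log\Lambda^\lambda=nb/(1600j)\ge kb/800$, and $k>200$. So the heavy states at time $t$ contribute at most

$$2^S\beta^{-2}\Lambda^{-\lambda}q\Lambda\le2^S\beta^{-3}\Lambda^{-\lambda/2}\le2^{-kb/3200}\beta^{-3}\le\beta.$$

Summing over time, the chain stops by time $t$ with probability at most $2\beta t\le2\sqrt\beta$.

**Prediction.** The chain survives and is at $v$ at time $t$ with probability $\mu_t(v)\,\mathbb E_u\theta_{t,v}(u)$. States with $\mathbb E_u\theta_{t,v}(u)<\beta$ account for probability at most $\beta$.

At any other state, the law of $u$ given the state and survival has maximum at most $\Lambda/(\beta|U|)$. By (7), the list then contains the next value with probability at most $2\beta^6+(1+\beta)b/q$. Adding these terms proves the lemma. $\blacksquare$

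### C.2 Proof of Proposition 2

(a) By (4), two predictors agree almost surely if they have the same triple $(w+\Omega\phi(u),\,a,\,C_a(u))$. Otherwise they disagree with probability $1/2$.

Take an independent sequence centered at $h_{u,w}$, with heads $f_{a_1},f_{a_2},\dots$. Let $h_{u',w'}$ witness position $i\ge2$. It matches all earlier tasks exactly, so

$$w'+\Omega\phi(u')=w+\Omega\phi(u)\qquad\text{and}\qquad C_{a_l}(u'-u)=0\ \text{ for }l<i.$$

It does not match task $i$, so $C_{a_i}(u'-u)\ne0$. Thus $C_{a_i}$ lies outside the span of the earlier forms. This can happen at most $k$ times.

(b) Task $t$ has labels $\langle\zeta,(a_t,C_{a_t}(u^*))\rangle$. By (4), an output $f_{a'}\circ h_{u,w}$ is accurate for the labels $\langle\zeta,(a,z)\rangle$ exactly when

$$a'=a,\qquad C_a(u)=z,\qquad w=\Omega\phi(u).\tag{9}$$

Let $m=\lfloor n/8\rfloor$. Let $R$ consist of all the learner's randomness together with the first $m$ inputs of task $t$. Define $Y(v,a)$ as the set of $z\in\mathbb F_q$ with the following property: if the learner starts task $t$ in state $v$ and receives labels $\langle\zeta,(a,z)\rangle$, it produces an output satisfying (9) within $m$ examples. These lists are determined by $(\Omega,R)$.

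*The lists are short.* Condition on $R$ and $a_t$. This fixes the learner's behavior on its first $m$ examples, for every $v$ and $z$. The matrix $\Omega$ remains uniform subject to $\Omega^\top\xi_s=\chi_s$ for $s\le m$. By the linear independence property of $\phi$, the passwords of any $b$ distinct keys are independent. Each is uniform on an affine space of dimension at least $p-m$.

By (9), accurate outputs for $b$ distinct values of $z$ must contain $b$ distinct keys, all with correct passwords. A union bound over $v$ and over sets of $b$ values gives

$$\Pr\big[\exists v:\ |Y(v,a_t)|\ge b\big]\le2^Sq^b2^{-b(p-m)}\le2^{-nb/8},$$

using $p-m-j\ge n/4$ and $S\le nb/8$.

*Short lists miss.* Now condition on $(\Omega,R)$ instead. The variables $u^*,a_1,a_2,\dots$ remain independent and uniform. For $i<t$, the learner's state after task $i$ is generated from its previous state, the pair $(a_i,C_{a_i}(u^*))$, and fresh inputs. A computation that does not halt is sent to a fixed state.

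Lemma 3 therefore applies at time $t-1$, once lists longer than $b$ are replaced by empty ones. The probability of solving task $t$ within $m$ examples is at most

$$2^{-nb/8}+3\sqrt\beta+2b/q\le1/8.\qquad\blacksquare$$

### C.3 Proofs of Theorems 4 and 2

Both proofs use the following observation. Suppose that, on a random instance, each task is solved within $m$ examples with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, fewer than $T/2$ tasks are solved that way. Since $\delta\le1/2$, this event intersects the learner's success event. So the sample complexity is at least $mT/2$.

**Theorem 4.** Use the parity example. All excess risks within the class are $0$ or $1/2$, and there is one head, so the task-eluder dimension is $1$.

Draw $h^*$ uniformly. Condition on the learner's randomness and on the first $m$ inputs of task $t$, which are independent of $h^*$. An output produced within $m$ examples is determined by the incoming state and $m$ labels, so there are at most $2^{S+m}$ such outputs. Each has error below $1/4$ for at most one parity. The success probability is therefore at most $2^{S+m-n}$. Take $m=n-S-3$; if this is negative, there is nothing to prove. $\blacksquare$

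**Theorem 2.** Let $k=\lfloor K_*/8\rfloor$, so that $S_*\le n+8b(k+1)$.

If $kb\le200n$, then $S_*\le1609n$, and the memory is at most $n/2$. Theorem 4 gives sample complexity at least $(n/2-3)T/2\ge nT/16$.

Otherwise $k$ satisfies (2). Then $k+1\le\Xi$ and $S_*\le9kb$, so the memory is at most $kb/3200$. Proposition 2 and the observation above, with $m=n/8$, give sample complexity at least $nT/16$. $\blacksquare$
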